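\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\mmse}{\mathrm{mmse}}

\title{Optimality Of Gaussian Noise For Multistep Sampling\\ On Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency models improve a sample by corrupting it and mapping it back to data. The corruption must hide the error of one network from the next, and it should destroy as little of the sample as possible. Existing theory treats Gaussian corruption and leaves open whether another forward process could do much better. In this paper, we show that Gaussian noise is optimal on every data distribution, up to an absolute constant in the noise level. When errors must be hidden in total variation distance, we prove this against all corruption channels, including nonlinear and discrete ones, for data in a random orientation. When errors must be hidden in KL divergence, we prove it in every orientation, even against channels designed for the data. The constants do not depend on the dimension, and the data need not have a density. As a consequence, for networks of a given relative accuracy, multistep sampling saturates at a scale set by the effective dimension of the data, and no isotropic forward process that hides the errors avoids this. Two case studies give the optimal error after $N$ steps for power-law data and show that the random orientation is necessary.
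\end{abstract}

\section{Introduction}
\label{sec:intro}

A consistency model~\citep{song2023} turns noise into a sample with one network evaluation. To spend more computation, one adds noise to the sample and evaluates the network again. In practice the second evaluation helps, and the gain from later ones fades quickly~\citep{luo2023,kim2024}.

\citet{chen2025} explain why this procedure works without any Lipschitz condition. A network is accurate only on its training distribution, and the output of the previous network does not follow that distribution. Fresh Gaussian noise hides the discrepancy, because it converts a small Wasserstein error into a small KL divergence. More noise hides larger errors, but it also leaves the next network more to regenerate. This trade-off is the source of the diminishing returns in their bounds. They compare two forward processes from this viewpoint, and they ask for lower bounds on multistep sampling.

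Up to rescaling, all the forward processes in their analysis apply the same corruption, $x\mapsto x+\sigma Z$. Many other corruptions have been proposed, including blurring and masking~\citep{bansal2023} and heavy-tailed noise~\citep{yoon2023,xu2023}. Robustness to network error is an explicit motivation in \citet{xu2023}. It is therefore natural to ask whether the trade-off belongs to Gaussian noise or to the problem itself. \emph{Can any forward process hide the same errors while preserving substantially more of the data?}

Three obstacles stand in the way of an answer.

\paragraph{The competitors have no structure:} A corruption may quantize its input, hash it, or send it to another space. It need not be additive, and it need not have a density or finite Fisher information.

\paragraph{Hiding errors is a local requirement:} It constrains the channel only on inputs that are about one noise level $\sigma$ apart. On data of effective dimension $k$, Gaussian noise confuses points that are $\sigma\sqrt{k}$ apart. A competitor is allowed to separate such points perfectly, and on suitably placed data it can.

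\paragraph{The data can be singular:} Real data are believed to lie near manifolds or in separated clusters. The van Trees inequality~\citep{gill1995}, the standard way to turn a local constraint into a bound on Bayes risk, needs a smooth prior. A worst-case bound would not settle the question either, since another noise could still win on structured data.

\subsection{Our contributions}
\label{sec:contribution}

We compare an arbitrary channel with Gaussian noise on each data distribution separately. Write $\mmse(\sigma)$ for the least mean squared error in recovering the data from Gaussian noise of level $\sigma$.

\paragraph{Optimality in total variation distance.}
Suppose that moving the input of a channel by $\delta$ changes its output by at most $\kappa\le1/2$ in total variation (TV). Gaussian noise of level $\delta/\kappa$ has this property.

\begin{theorem}[informal, see Theorem~\ref{thm:tv} and Corollary~\ref{coro:const}]
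Take any such channel and any data distribution of finite variance, and rotate the data at random. Every decoder, even one that knows the rotation, has mean squared error at least $\frac14\mmse(\sigma)-C\sigma^2$, where $\sigma=\delta/(C\kappa)$ and $C$ is an absolute constant.
\end{theorem}

The subtracted term is the variance of a bounded number of noise coordinates. The factor $1/4$ can be raised to any number below $1-\kappa$ by increasing $C$, and $1-\kappa$ is optimal. We also compare the entire distributions of the two reconstruction errors. That comparison requires no assumption on the data at all.

\paragraph{Optimality in KL divergence.}
If errors must be hidden in KL divergence, no rotation is needed (Theorem~\ref{thm:kl}). The channel may then be built for one data distribution and be required to work only near it. This covers learned encoders and refinement procedures with any number of steps.

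\paragraph{Lower bounds on multistep sampling.}
Suppose the error of each network is a fraction $\gamma$ of the uncertainty it has to resolve. We show that the errors of Gaussian multistep sampling converge to a floor, located where the effective dimension of the data reaches order $\gamma^{-2}$. No isotropic schedule that hides its errors does better than Gaussian noise does with networks that are more accurate by a constant factor (Theorem~\ref{thm:multi}).

\subsection{Related work}
\label{sec:related}

\citet{lyu2023}, \citet{li2024} and \citet{jain2025} prove convergence bounds for consistency models. The closest work is \citet{chen2025}, whose argument is the model for Proposition~\ref{prop:suff}. \citet{spagnoletti2026} analyze repeated steps and noise schedules through stability. For diffusion samplers, \citet{wainwright2026} derives schedules from the function $\mmse$ and bounds its weighted integrals by rate--distortion quantities. \citet{xun2026} and \citet{chen2026} determine the number of score queries up to logarithmic factors. All of these works fix Gaussian noise.

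In differential privacy, \citet{ghosh2009} show that geometric noise is optimal for a counting query under every prior, and \citet{brenner2010} show that exact optimality of this kind fails for sums and histograms. An $(\varepsilon_0,\delta_0)$-private mechanism changes by at most $\varepsilon_0+\delta_0$ in TV between neighboring inputs. Our results therefore give an approximate form of universal optimality for Euclidean inputs in every dimension.

Our proofs use several known ideas. Hypercontractivity is used to prove lower bounds for locality-sensitive hashing and near neighbor search on specific random instances~\citep{motwani2007,panigrahy2010}. We use it on orbits of the orthogonal group, which lets us treat arbitrary data. Our Gaussian decoders are tempered posteriors, analyzed by the exponential-moment and localization arguments of \citet{zhang2006} and \citet{catoni2007}; see also \citet{leung2006}. The critical radius in Appendix~\ref{sec:pf-tv} is a pointwise version of the prior-mass conditions of \citet{ghosal2000}. Theorem~\ref{thm:kl} uses the strong functional representation lemma of \citet{li2018}. We know of no earlier result that compares all channels satisfying a local TV constraint with Gaussian noise under arbitrary priors.

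\section{Preliminaries}
\label{sec:prelim}

Let $P$ be the data distribution on $\RR^d$, let $X\sim P$, and let $Z\sim\Ncal(0,I)$ be independent of $X$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $V=\EE|X-\EE X|^2$. We write $W_2$ for the $2$-Wasserstein distance and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural.

\paragraph{Forward processes:} One noise level of a forward process is a \emph{channel} $M$, that is, a Markov kernel from $\RR^d$ to a standard Borel space. Its output law is $M(x)$ on input $x$, and $QM$ on an input drawn from $Q$.

\begin{definition}
\label{def:hide}
A channel $M$ \emph{hides $\delta$ at level $\kappa$} if $\TV(M(x),M(x'))\le\kappa$ whenever $|x-x'|\le\delta$.
\end{definition}

Splitting a segment into pieces of length at most $\delta$ shows that such a channel satisfies
\begin{equation}
\label{eq:chain}
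\TV(M(x),M(x'))\le\kappa\,(1+|x-x'|/\delta)\qquad\text{for all }x,x'.
\end{equation}
The Gaussian channel $x\mapsto x+(\delta/\kappa)Z$ hides $\delta$ at level $\kappa$ by Pinsker's inequality.

\paragraph{Consistency models:} The network $\hat f_j$ for a channel $M_j$ is trained on $PM_j$. We write $\hat f_j(Q)$ for the law of its output on an input drawn from $Q$. The only property of the network that we use is
\begin{equation}
\label{eq:acc}
W_2\big(\hat f_j(PM_j),P\big)\le\epsilon_j .
\end{equation}
For Gaussian channels, \citet{chen2025} derive \eqref{eq:acc} from approximate self-consistency.

\paragraph{Multistep sampling:} A \emph{schedule} is a sequence of channels $M_1,\dots,M_N$, where $M_1$ outputs pure noise. The sampler alternates between these channels and their networks (Algorithm~\ref{alg:multi}).

\begin{proposition}
\label{prop:suff}
Suppose \eqref{eq:acc} holds for all $j$, and $M_{j+1}$ hides $\epsilon_j$ at level $\kappa$ for all $j<N$. Then the output is within $2(N-1)\kappa$ in TV of a law that is within $\epsilon_N$ of $P$ in $W_2$.
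\end{proposition}

Hiding is also necessary for a bound on distribution shift that holds for all data. If Definition~\ref{def:hide} fails at $x,x'$, take the data to be the point $x$ and the previous output to be $x'$. The training and inference inputs of the next network then differ by more than $\kappa$.

\paragraph{Performance metric:} For $V<\infty$ and $W\sim M(X)$, the \emph{distortion} of $M$ is
\[
D(M):=\EE\big|X-\EE[X\mid W]\big|^2 .
\]
It measures how much of the sample the next network must regenerate. The distortion of $x\mapsto x+\sigma Z$ is $\mmse(\sigma)$, a continuous nondecreasing function bounded by $V$. We call
\[
k(\sigma):=\mmse(\sigma)/\sigma^2
\]
the \emph{effective dimension} at scale $\sigma$.

A channel is \emph{isotropic} if rotating the data never changes its distortion. Additive noise with a rotation-invariant law is isotropic. Any channel becomes isotropic when it is applied in a random orthonormal basis that is appended to its output.

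\section{Main results}
\label{sec:main}

Sections~\ref{sec:tv} and~\ref{sec:kl} compare a single channel with Gaussian noise. Section~\ref{sec:multi} applies the comparison to whole schedules, and Section~\ref{sec:case} contains the case studies.

\subsection{Optimality in total variation distance}
\label{sec:tv}

Let $O$ be a Haar-distributed orthogonal matrix, independent of $X$. The channel may depend on $P$ in any way, but not on $O$. Given $Y=X+\sigma Z$, let $\hat X_\sigma$ be drawn from the law proportional to
\begin{equation}
\label{eq:decoder}
\exp\big(-|Y-u|^2/(4\sigma^2)\big)\,P(du).
\end{equation}
This is the posterior computed as if the noise variance were $2\sigma^2$.

\begin{theorem}[Gaussian noise is optimal for hiding errors in TV]
\label{thm:tv}
Let $P$ be any distribution on $\RR^d$, and let $M$ hide $\delta>0$ at level $\kappa\in(0,1)$. Let $0<\eta\le1/7$ and
\begin{equation}
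\label{eq:sigma}
0<\sigma\le\frac{\eta^2}{2\sqrt{\log(e/\eta)}}\cdot\frac{\delta}{\kappa}.
\end{equation}
Let $W\sim M(OX)$, and let $\hat X$ be any measurable function of $(O,W)$ with values in $\RR^d$.
\begin{enumerate}[label=(\roman*)]
\item If $V<\infty$, then
\[
\EE|\hat X-X|^2\ \ge\ (1-\kappa-7\eta)\,\mmse(\sigma)-\frac{4\log(e/\eta)}{\eta}\,\sigma^2 .
\]
\item For every $\rho>0$, with no assumption on $P$,
\[
\Pr\big(|\hat X-X|\ge\rho\big)\ \ge\ (1-\kappa-5\eta)\Pr\big(|\hat X_\sigma-X|\ge12\rho\big)-\frac{3}{\eta^2}\,e^{-\rho^2/(2\sigma^2)} .
\]
\end{enumerate}
\end{theorem}

The scale $\delta/\kappa$ is optimal, since Gaussian noise attains it. So is the factor $1-\kappa$. The channel that reveals its input with probability $\kappa$, and otherwise reveals nothing, hides every $\delta$ and has distortion $(1-\kappa)V$. For $P=\Ncal(0,I)$, the ratio of the bound in (i) to $V$ tends to $1-\kappa-7\eta$ as $d\to\infty$ and then $\sigma\to\infty$.

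Part (ii) uses one Gaussian decoder for all $\rho$. Integrating in $\rho$ therefore gives a comparison for other nondecreasing losses of the distance, such as the pseudo-Huber loss.

The lower bound is not caused by rare orientations. Suppose $O$ is conditioned on a set of Haar measure $p$. The right side of Lemma~\ref{lem:lik} is then divided by $p$, and nothing else in the proof changes. Hence (i), with $(\kappa+7\eta)/p$ in place of $\kappa+7\eta$, holds conditionally on $O$ for all but a fraction $p$ of orientations.

\begin{corollary}
\label{coro:const}
Let $K=4000$ and $V<\infty$. If an isotropic channel $M$ hides $\delta$ at level $\kappa\le1/2$, then for all $0<\sigma\le\delta/(K\kappa)$,
\[
D(M)\ge\tfrac14\mmse(\sigma)-500\,\sigma^2 .
\]
In particular, $D(M)\ge\mmse(\sigma)/8$ if $k(\sigma)\ge K$.
\end{corollary}

This is part (i) with $\eta=1/28$. We have not optimized the constants.

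\subsection{Optimality in KL divergence}
\label{sec:kl}

The property of Gaussian noise that drives the analysis of \citet{chen2025} is
\begin{equation}
\label{eq:w2kl}
\kl{QM}{Q'M}\le\frac{W_2^2(Q,Q')}{2\sigma^2}\qquad\text{for all }Q,Q'.
\end{equation}
Other channels share it, for example any $1$-Lipschitz encoder followed by Gaussian noise in a latent space. The next theorem shows that none of them preserves much more. It is even enough to assume \eqref{eq:w2kl} at a single radius around a single distribution.

\begin{theorem}[Gaussian noise is optimal for hiding errors in KL]
\label{thm:kl}
Let $V<\infty$ and $c\ge1$. Let $M$ be any channel, possibly depending on $P$.
\begin{enumerate}[label=(\roman*)]
\item If $M$ satisfies \eqref{eq:w2kl} for point masses, then
\[
D(M)\ge(1-2/c)\,\mmse(\sigma/c).
\]
\item Let $\delta,\zeta>0$. Suppose there is a law $\nu$ such that $\kl{QM}{\nu}\le\zeta$ whenever $W_2(Q,P)\le\delta$. Then, with $\sigma=\delta/\sqrt{2\zeta}$,
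\[
D(M)\ge(1-4/c)\,\mmse(\sigma/c)-\frac{\sigma^2}{c}\Big(\max\{\zeta,\log\tfrac1\zeta\}+\log\big(1+\tfrac{2V}{\sigma^2}\big)+4\Big).
\]
\end{enumerate}
\end{theorem}

Gaussian noise of level $\sigma$ satisfies both hypotheses. In (ii), $\nu$ can be any training distribution for the next network.

We can also take $\nu=P$ and let $M$ be a complete refinement procedure, with arbitrarily many steps and full knowledge of $P$. Its mean squared displacement on a data point is at least $D(M)$. One Gaussian noising step followed by a posterior sample meets the same requirement with mean squared displacement $2\,\mmse(\sigma)$. Up to the constants and the additive term above, one step therefore repairs a sample with as little change as any number of steps.

\subsection{Lower bounds on multistep sampling}
\label{sec:multi}

To compare schedules from different forward processes, we need a measure of network quality that does not refer to a time parametrization. We measure each error against the uncertainty that the network has to resolve.

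\begin{assum}[Relative accuracy]
\label{assum:rel}
We have $V<\infty$, and the error bounds in \eqref{eq:acc} are $\epsilon_j=\gamma\sqrt{D(M_j)}$ for some $\gamma>0$.
\end{assum}

Call a schedule \emph{admissible} if $M_{j+1}$ hides $\epsilon_j$ at level $\kappa$ for all $j<N$, so that Proposition~\ref{prop:suff} applies. The final error $\epsilon_N$ can really occur: take exact networks and shift the last one by a vector of length $\epsilon_N$.

The Gaussian schedule with noise levels $\epsilon_j/\kappa$ is admissible. Its errors are
\begin{equation}
\label{eq:rec}
g_1(\gamma)=\gamma\sqrt V,\qquad g_{j+1}(\gamma)=\gamma\sqrt{\mmse\big(g_j(\gamma)/\kappa\big)} .
\end{equation}

\begin{theorem}[Saturation of multistep sampling]
\label{thm:multi}
Suppose Assumption~\ref{assum:rel} holds with $0<\gamma\le\kappa\le1/2$, and put $\gamma'=\gamma/(3K)$.
\begin{enumerate}[label=(\roman*)]
\item The errors $g_N(\gamma)$ decrease to $g_\infty(\gamma)=\kappa\sup\{\sigma>0:k(\sigma)\ge\kappa^2/\gamma^2\}$, where $\sup\emptyset=0$.
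\item Every admissible schedule of isotropic channels, of any length $N$, has $\epsilon_N\ge g_\infty(\gamma')$.
\item Such a schedule has $\epsilon_N\ge g_N(\gamma')$, provided that $k(g_j(\gamma')/\kappa)\ge K$ for all $j<N$.
\end{enumerate}
\end{theorem}

The floor has a simple meaning. At noise level $\sigma$ the network makes an error of size $\gamma\sigma\sqrt{k(\sigma)}$. Once $\gamma\sqrt{k(\sigma)}$ exceeds $\kappa$, hiding this error takes more noise than the step started with.

The proofs of (ii) and (iii) use only admissibility. They also apply to samplers that reuse earlier states, with $M_j$ taken to be the channel from a clean point to the history of noisy states.

\subsection{Case studies on multistep sampling}
\label{sec:case}

\paragraph{Case study 1:} we consider data whose effective dimension grows as a power of the resolution. Let $V=1$ and $\alpha\in(0,1)$, and suppose that for some $a_1,a_2>0$,
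\begin{equation}
\label{eq:power}
a_1\sigma^{2\alpha}\le\mmse(\sigma)\le a_2\sigma^{2\alpha}\qquad\text{for }\sigma_0\le\sigma\le1 .
\end{equation}
An example is a Gaussian with covariance eigenvalues $s_i\propto i^{-1/(1-\alpha)}$. There $\mmse(\sigma)=\sum_i s_i\sigma^2/(s_i+\sigma^2)$, and \eqref{eq:power} holds with $\sigma_0^2=s_d$ and with constants depending only on $\alpha$.

\begin{corollary}[Optimal $N$-step error for power-law data]
\label{coro:power}
Suppose Assumption~\ref{assum:rel} and \eqref{eq:power} hold, and $\kappa\le1/2$. There are $c_0,C_0>0$, depending only on $\alpha,a_1,a_2,\kappa$, with the following property. If $\gamma\le c_0$ and $\sigma_0\le c_0\gamma^{1/(1-\alpha)}$, then for every $N$,
\[
c_0\,\gamma^{\frac{1-\alpha^N}{1-\alpha}}\ \le\ \inf\epsilon_N\ \le\ C_0\,\gamma^{\frac{1-\alpha^N}{1-\alpha}} .
\]
The infimum is over admissible isotropic schedules, and the Gaussian schedule satisfies the upper bound.
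\end{corollary}

One step gives error $\gamma$, two steps give $\gamma^{1+\alpha}$, and no number of steps goes below order $\gamma^{1/(1-\alpha)}$. The second step collects a fraction $1-\alpha$ of all the improvement available in the exponent. Natural images have spectra close to $1/i$, which corresponds to small $\alpha$. In that regime the model predicts a useful second step and little gain afterwards.

\paragraph{Case study 2:} we now show that the rotation in Theorem~\ref{thm:tv} is necessary. Suppose distinct points of the support of $P$ are at distance at least $2$. Let $t(x)$ be the distance from $x$ to the support. Let $M(x)$ output the nearest support point with probability $p(x)=(1-t(x))_+$, and an erasure symbol otherwise.

This channel satisfies $\TV(M(x),M(x'))\le|x-x'|$. If $p(x),p(x')>0$ and the nearest points differ, the distance is at most $p(x)+p(x')=2-t(x)-t(x')\le|x-x'|$. In all other cases it equals $|p(x)-p(x')|$. Moreover $D(M)=0$.

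For $P$ uniform on $\{-1,1\}^d$ and any fixed $\sigma$, the function $\mmse(\sigma)$ grows linearly in $d$. Theorem~\ref{thm:tv}(i) would therefore be false without the rotation, and Theorem~\ref{thm:kl} would be false with TV in place of KL. A forward process can beat Gaussian noise by an unbounded factor, but it must use the orientation of the data, as rounding does on discrete data.

\section{Technical overview}
\label{sec:overview}

We describe the three ideas behind Theorem~\ref{thm:tv}, and then the change needed for Theorem~\ref{thm:kl}.

\paragraph{From a local constraint to a global one:} fix two points $x$ and $u$, possibly far apart. Given $Ou$, the point $Ox$ is uniform on a sphere of radius at most $|x-u|$. For a fixed output, the inputs on this sphere that make it $e^s$ times likelier than average form a set of measure at most $e^{-s}$. By hypercontractivity, a random move of length about $|x-u|/\sqrt s$ usually leaves such a set. A channel that hides these moves can therefore rarely produce likelihood ratios that large. Outside an event of probability about $\kappa$, its log-likelihood ratio grows at most quadratically in $|x-u|$, as for Gaussian noise (Lemma~\ref{lem:lik}).

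\paragraph{An intermediate benchmark:} we compare both channels with the rate--distortion Lagrangian
\begin{equation}
\label{eq:L}
L(\beta):=\inf_U\big\{I(X;U)+\beta\,\EE|X-U|^2\big\},
\end{equation}
where $U$ ranges over random vectors jointly distributed with $X$. Given any description $U$ of the data, the likelihood bound says that the channel output adds little information, once we censor the exceptional event. If that output reconstructed $X$ much better than $U$, we would obtain a much better description almost for free. So the distortion of the channel is at least roughly the slope of $L$.

\paragraph{Gaussian noise attains the benchmark:} from a Gaussian observation, we sample a tempered posterior whose prior is the law of a near-optimal description $U$. Its error is bounded by an increment of $L$ (Lemma~\ref{lem:rd}). It matters that only an increment appears, because $L$ itself contains the information from all coarser scales. For the tail comparison, we replace the slope of $L$ by a critical radius attached to each data point.

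\paragraph{Channels built for the data:} in Theorem~\ref{thm:kl}(ii), we have no control on the channel at pairs of points. We test it on random quantizations of $P$, which are close to $P$ in $W_2$ and have small entropy. A channel that hides which quantization was used cannot carry much more information than that entropy. This again bounds an increment of $L$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that Gaussian noise gives the optimal trade-off between hiding errors and preserving the sample, on every data distribution and up to a constant in the noise level. For admissible isotropic schedules and networks of fixed relative accuracy, the saturation of multistep sampling is thus determined by the data.

The results have three limits. The constant in the TV comparison is large, so it leaves room for practically useful constant-factor gains. Assumption~\ref{assum:rel} is a modeling choice, and it ignores the possibility that one forward process is easier to learn than another at equal distortion. Finally, Theorem~\ref{thm:multi} concerns admissible schedules, and does not show that every other schedule fails on a given distribution. A version of Theorem~\ref{thm:tv} that assumes hiding only for distributions near the data would address this last point.

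\newpage
\appendix

\section{Multistep sampling}
\label{sec:alg}

\begin{algorithm}[H]
\caption{Multistep sampling with a general forward process}
\label{alg:multi}
\begin{algorithmic}[1]
\State \textbf{Input:} channels $M_1,\dots,M_N$, where $M_1$ ignores its input, and networks $\hat f_1,\dots,\hat f_N$.
\State $x_0\gets0$
\For{$j=1$ \textbf{to} $N$}
\State draw $w_j\sim M_j(x_{j-1})$ and set $x_j\gets\hat f_j(w_j)$
\EndFor
\State \textbf{Output:} $x_N$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Let $R_j$ be the law of $w_j$ and let $Q_j=\hat f_j(PM_j)$. Averaging \eqref{eq:chain} over an optimal coupling of $Q_j$ and $P$ gives $\TV(Q_jM_{j+1},PM_{j+1})\le2\kappa$. (If $\epsilon_j=0$, the distance is zero.) By data processing,
\[
\TV(R_{j+1},PM_{j+1})\le\TV(R_j,PM_j)+2\kappa .
\]
Since $R_1=PM_1$, the output law $\hat f_N(R_N)$ is within $2(N-1)\kappa$ of $Q_N$.
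\end{proof}

\section{Proof of Theorem~\ref{thm:tv}}
\label{sec:pf-tv}

Set
\[
h=\frac{\eta\delta}{\kappa},\qquad\lambda=2\log\frac e\eta,\qquad\bar\kappa=\kappa+5\eta,\qquad
\Lambda(x,u)=\lambda\Big(1+\frac{|x-u|^2}{h^2}\Big).
\]
Condition \eqref{eq:sigma} is equivalent to
\begin{equation}
\label{eq:A}
\lambda/h^2\le\eta^2/(2\sigma^2).
\end{equation}

We may assume that $M$ has finitely many outputs. Indeed, take refining finite partitions that generate the output $\sigma$-algebra, and let $W^{(n)}$ be the cell of the $n$th partition that contains $W$. The channel to $W^{(n)}$ still hides $\delta$ at level $\kappa$. Every function of $(O,W)$ is a limit in probability of functions of $(O,W^{(n)})$, and a limit in $L^2$ if it is square integrable. Lower bounds on $\Pr(|\hat X-X|\ge\rho)$ and on $\EE|\hat X-X|^2$ pass to these limits.

Write $M(w\mid x)$ for the probability of output $w$. We use two lemmas, proved in Section~\ref{sec:aux}.

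\begin{lemma}[Likelihood bound]
\label{lem:lik}
There is a channel $\nu$ with the same outputs as $M$ such that, for all $x,u\in\RR^d$,
\[
\EE_O\sum_w\Big(M(w\mid Ox)-e^{\Lambda(x,u)-1}\,\nu(w\mid Ou)\Big)_+\le\bar\kappa .
\]
\end{lemma}

\begin{lemma}[Gaussian noise and rate--distortion]
\label{lem:rd}
Let $V<\infty$, and let $b,\beta,\sigma>0$ satisfy $b-2b^2\sigma^2-\beta\ge0$. Then
\[
(b-2b^2\sigma^2-\beta)\,\mmse(\sigma)\le L(b)-L(\beta).
\]
\end{lemma}

\paragraph{Part (i).}
We may assume $\kappa+7\eta<1$ and $D:=\EE|\hat X-X|^2<\infty$. Let $U$ be any random vector with $\Delta:=\EE|X-U|^2<\infty$, and take $(X,U)$ independent of $O$. Define a censored output $W'$ by
\[
\Pr(W'=w\mid X,U,O)=\min\big\{M(w\mid OX),\ e^{\Lambda(X,U)-1}\nu(w\mid OU)\big\},
\]
and put the remaining mass on a new symbol $\bot$. By Lemma~\ref{lem:lik}, $\Pr(W'=\bot\mid X,U)\le\bar\kappa$.

Consider the equal mixture of $\nu(\cdot\mid OU)$ and the point mass at $\bot$. It depends only on $(U,O)$, and the conditional law of $W'$ has density at most $e^{\Lambda(X,U)}$ with respect to it. By Lemma~\ref{lem:info}(i),
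\[
I(X;W'\mid U,O)\le\EE\Lambda(X,U)=\lambda+\lambda\Delta/h^2 .
\]

Let $U'=\hat X(O,W')$ if $W'\ne\bot$, and $U'=U$ otherwise. The law of $W'$ is dominated by $M(OX)$ away from $\bot$, so
\[
\EE|X-U'|^2\le D+\bar\kappa\Delta,\qquad
I(X;U'\mid O)\le I(X;U)+\lambda+\lambda\Delta/h^2 .
\]
For each value of $O$, the vector $U'$ is a competitor in \eqref{eq:L}. Averaging over $O$ and then minimizing over $U$ gives, for all $b>0$,
\[
L(b)\le L\big(\lambda/h^2+\bar\kappa b\big)+bD+\lambda .
\]

Take $b=\eta/(2\sigma^2)$ and $\beta=\lambda/h^2+\bar\kappa b$. Then $2b^2\sigma^2=\eta b$, and $\lambda/h^2\le\eta b$ by \eqref{eq:A}. Lemma~\ref{lem:rd} yields
\[
(1-\kappa-7\eta)\,b\,\mmse(\sigma)\le bD+\lambda .
\]
Dividing by $b$ proves (i).

\paragraph{Part (ii).}
We may assume $\bar\kappa<1$. Rescale so that $\sigma=1/4$, and put $r=4\rho$. By \eqref{eq:A}, $\lambda/h^2\le8\eta^2\le1/4$, so
\begin{equation}
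\label{eq:ratio}
e^{\Lambda(x,u)-1}\le e\eta^{-2}e^{|x-u|^2/4}.
\end{equation}
Define the \emph{critical radius} $r_x$ as the largest maximizer of $z\mapsto P(B(x,z))e^{-z^2}$ on $[0,\infty)$. It exists because this function is upper semicontinuous, is not identically zero, and vanishes at infinity. Put $p_x=P(B(x,r_x))>0$. We show that $r_X$ controls both errors.

\emph{The error of $\hat X$.} Fix $x$ in the support of $P$ with $r_x>r$. Comparing the radii $r_x$ and $r_x/2$ gives
\begin{equation}
\label{eq:growth}
\frac{e^{r_x^2/4}}{p_x}\le\frac{e^{-r_x^2/2}}{P(B(x,r_x/2))}\le\frac{e^{-r^2/2}}{P(B(x,2\rho))}.
\end{equation}
Apply Lemma~\ref{lem:lik}, and average over $u$ drawn from $P$ conditioned on $B(x,r_x)$. Use \eqref{eq:ratio} and \eqref{eq:growth}, and then extend the integral over $u$ to all of $\RR^d$. This gives
\[
\Pr\big(|\hat X-x|<\rho\mid X=x\big)\le\bar\kappa+\frac{e^{1-r^2/2}}{\eta^2}\int P(du)\,\EE_O\sum_w\nu(w\mid Ou)\,
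\frac{\mathbf 1\{|\hat X(O,w)-x|<\rho\}}{P(B(x,2\rho))}.
\]
If $|y-x|<\rho$, then $B(x,2\rho)\supseteq B(y,\rho)$. Hence, for every $y$,
\[
\int\frac{\mathbf 1\{|y-x|<\rho\}}{P(B(x,2\rho))}\,P(dx)\le1 .
\]
Integrating the previous bound over $\{x:r_x>r\}$ therefore gives
\begin{equation}
\label{eq:lower}
\Pr\big(|\hat X-X|\ge\rho\big)\ge(1-\bar\kappa)\Pr(r_X>r)-e\eta^{-2}e^{-r^2/2}.
\end{equation}

\emph{The error of $\hat X_\sigma$.} Fix $x$ with $r_x\le r$. Given $X=x$, the law \eqref{eq:decoder} is proportional to $\omega(u)P(du)$, where
\[
\omega(u)=e^{-4|x-u|^2-2\langle Z,x-u\rangle},\qquad
\EE\,\omega(u)=e^{-2|x-u|^2},\qquad\EE\,\omega(u)^{-1}=e^{6|x-u|^2}.
\]
Let $S=\int\omega\,dP$. Jensen's inequality on $B(x,r_x)$ gives $\EE[p_x/S]\le e^{6r^2}$. So $S\ge p_xe^{-7r^2}$ except with probability $e^{-r^2}$.

By the definition of $r_x$, we have $P(B(x,z))\le p_xe^{z^2}$ for all $z$. Thus
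\[
\EE\int_{|u-x|\ge3r}\omega\,dP\le\int_{3r}^\infty4z\,e^{-2z^2}P(B(x,z))\,dz\le2p_xe^{-9r^2}.
\]
It follows that $\Pr(|\hat X_\sigma-x|\ge3r\mid X=x)\le e^{-r^2}+2e^{-2r^2}\le3e^{-r^2}$, and so
\begin{equation}
\label{eq:upper}
\Pr\big(|\hat X_\sigma-X|\ge12\rho\big)\le\Pr(r_X>r)+3e^{-r^2}.
\end{equation}

Part (ii) follows from \eqref{eq:lower} and \eqref{eq:upper}, since $3+e\eta^{-2}\le3\eta^{-2}$ and $r^2=\rho^2/\sigma^2$. \qed

\subsection{Proof of auxiliary lemmas}
\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
Write $\hat v=v/|v|$, with $\hat0=0$. For $v\in\RR^d$, let $G$ be a standard Gaussian vector in $v^\perp$. For $j=(j_1,j_2)\in\mathbb Z\times\mathbb Z_{\ge0}$, put
\[
y_j(G)=v+hj_1\hat v+hj_2\hat G,\qquad\nu_j(w\mid v)=\EE\,M(w\mid y_j(G)).
\]
Let $\nu$ be the mixture of the $\nu_j$ with weights proportional to $e^{-|j|^2}$. Since $\sum_je^{-|j|^2}<e$,
\begin{equation}
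\label{eq:mix}
\nu_j\le e^{1+|j|^2}\nu .
\end{equation}

\emph{Reduction to a sphere.} Fix $x,u$, and write $x-u=a\hat u+z$ with $z\perp u$ (take $a=0$ if $u=0$). Condition on $Ou=v$. By the invariance of Haar measure under the stabilizer of $u$, the point $Ox$ has the law of
\[
y(G)=v+a\hat v+|z|\hat G .
\]
Obtain $j$ by rounding $(a/h,|z|/h)$ toward zero. Then $|j|\le|x-u|/h$ and $|y(G)-y_j(G)|\le\sqrt2\,h$.

\emph{A short random move.} Put $\tau=1/(1+j_2^2)$ and $q=(1-\tau)/(1+\tau)$. Let $G'$ be a standard Gaussian vector in $v^\perp$ that is $q$-correlated with $G$. By Lemma~\ref{lem:gauss}(ii),
\[
\EE|\hat G-\hat G'|\le\arccos q=2\arctan\sqrt\tau\le2\sqrt\tau .
\]
Hence $\EE|y(G)-y_j(G')|\le\sqrt2\,h+2hj_2\sqrt\tau\le4h$. Write $\phi_w=M(w\mid y(G))$ and $\psi_w=M(w\mid y_j(G'))$. By \eqref{eq:chain},
\begin{equation}
\label{eq:move}
\sum_w\EE(\phi_w-\psi_w)_+\le\kappa(1+4h/\delta)=\kappa+4\eta .
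\end{equation}

\emph{The two likelihoods are rarely both large.} Put $s=2\log(1/\eta)/\tau$ and $t_w=e^s\nu_j(w\mid v)=e^s\,\EE\psi_w$. For $t>t_w$, Markov's inequality gives $\Pr(\psi_w>t)\le e^{-s}$. Since $1/(1+q)=(1+\tau)/2$, Lemma~\ref{lem:gauss}(i) gives
\[
\Pr(\phi_w>t,\ \psi_w>t)\le\big(\Pr(\phi_w>t)\Pr(\psi_w>t)\big)^{\frac{1+\tau}2}
\le e^{-s\tau/2}\,\frac{\Pr(\phi_w>t)+\Pr(\psi_w>t)}2 .
\]
Integrate over $t>t_w$ and sum over $w$. As $\sum_w\phi_w=\sum_w\psi_w=1$ and $e^{-s\tau/2}=\eta$,
\begin{equation}
\label{eq:both}
\sum_w\EE\big(\min\{\phi_w,\psi_w\}-t_w\big)_+\le\eta .
\end{equation}

\emph{Conclusion.} We have $(\phi_w-t_w)_+\le(\phi_w-\psi_w)_++(\min\{\phi_w,\psi_w\}-t_w)_+$. So \eqref{eq:move} and \eqref{eq:both} give $\sum_w\EE(\phi_w-t_w)_+\le\bar\kappa$. Finally,
\[
s+1+|j|^2\le(\lambda-1)(1+|j|^2)\le\Lambda(x,u)-1,
\]
so $t_w\le e^{\Lambda(x,u)-1}\nu(w\mid v)$ by \eqref{eq:mix}. Averaging over $v$ completes the proof.
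\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rd}]
For a probability measure $\mu$ on $\RR^d$, put $F_\mu^\beta(x)=-\log\int e^{-\beta|x-u|^2}\mu(du)$. By Lemma~\ref{lem:info}(ii), $L(\beta)=\inf_\mu\EE F_\mu^\beta(X)$. Fix $\mu$ with $\EE F^b_\mu(X)<\infty$, and note that $0\le F^\beta_\mu\le F^b_\mu$.

Given $Y=X+\sigma Z$, draw $\hat U$ from the law proportional to $e^{-b|Y-u|^2}\mu(du)$. Given $X=x$, this law is proportional to $\omega(u)\mu(du)$, where
\[
\omega(u)=\exp\big(-b|x-u|^2-2b\sigma\langle Z,x-u\rangle\big).
\]
Let $\theta=b-2b^2\sigma^2-\beta$. By Jensen's inequality,
\[
\theta\,\EE\big[|x-\hat U|^2\mid Z\big]\le\log\int e^{\theta|x-u|^2}\omega(u)\,\mu(du)-\log\int\omega(u)\,\mu(du).
\]
Now take the expectation over $Z$. Since $\EE\,e^{\theta|x-u|^2}\omega(u)=e^{-\beta|x-u|^2}$, the first logarithm has expectation at most $-F^\beta_\mu(x)$. The second logarithm is convex in $Z$ and is at most $b\sigma^2|Z|^2$. It is therefore integrable, with expectation at least its value $-F^b_\mu(x)$ at $Z=0$.

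Because $\hat U$ is a randomized function of $Y$,
\[
\theta\,\mmse(\sigma)\le\theta\,\EE|X-\hat U|^2\le\EE F^b_\mu(X)-\EE F^\beta_\mu(X)\le\EE F_\mu^b(X)-L(\beta).
\]
Minimize over $\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kl}}
\label{sec:pf-kl}

Let $W\sim M(X)$. Taking $U=\EE[X\mid W]$ in \eqref{eq:L} gives
\begin{equation}
\label{eq:LW}
L(b)\le I(X;W)+b\,D(M)\qquad\text{for all }b>0 .
\end{equation}
In both parts we bound $I(X;W)$ by a value of $L$.

\paragraph{Part (i).}
Let $U$ be any competitor in \eqref{eq:L}, taken conditionally independent of $W$ given $X$. By the chain rule and Lemma~\ref{lem:info}(i),
\[
I(X;W)\le I(X;U)+\EE\,\kl{M(X)}{M(U)}\le I(X;U)+\frac{\EE|X-U|^2}{2\sigma^2}.
\]
So $I(X;W)\le L(\beta)$ with $\beta=1/(2\sigma^2)$. For $c>2$, apply Lemma~\ref{lem:rd} at noise level $\sigma/c$ with $b=c/(2\sigma^2)$. Its coefficient equals $b(1-2/c)$, and \eqref{eq:LW} gives the claim. For $c\le2$ there is nothing to prove.

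\paragraph{Part (ii).}
Put $m=\max\{\zeta,\log(1/\zeta)\}$. We first extend the hypothesis to all distances:
\begin{equation}
\label{eq:allQ}
\kl{QM}{\nu}\le W_2^2(Q,P)/\sigma^2+m\qquad\text{for all }Q .
\end{equation}
Only the case $\delta<W_2(Q,P)<\infty$ needs an argument. Let $t=\delta^2/W_2^2(Q,P)$. The mixture $Q_t=(1-t)P+tQ$ is within $\delta$ of $P$. Apply Lemma~\ref{lem:info}(i) to the label of the mixture component, whose entropy is at most $t\log(e/t)$. This gives
\[
t\,\kl{QM}{\nu}\le\kl{Q_tM}{\nu}+t\log(e/t)\le\zeta+t\log(e/t).
\]
With $y=\zeta/t=W_2^2(Q,P)/(2\sigma^2)$, we get $\kl{QM}{\nu}\le y+1+\log(y/\zeta)\le2y+\log(1/\zeta)$. This proves \eqref{eq:allQ}.

Now let $U$ satisfy $J:=I(X;U)<\infty$ and $\Delta:=\EE|X-U|^2<\infty$. Let $\tilde X$ be a conditionally independent copy of $X$ given $U$. Then $\tilde X\sim P$, $I(\tilde X;X)\le J$, and $\EE|X-\tilde X|^2\le2\Delta$. By Lemma~\ref{lem:sfrl}, we can realize $X$ as a function of $\tilde X$ and an independent variable $\xi$, with
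\[
H(X\mid\xi)\le J+\log(1+J)+4 .
\]
Let $Q_\xi$ be the law of $X$ given $\xi$. Given $\xi$, the pair $(X,\tilde X)$ couples $Q_\xi$ with $P$, so $\EE W_2^2(Q_\xi,P)\le2\Delta$.

Generate $W$ from $X$ alone. By Lemma~\ref{lem:info}(i) and \eqref{eq:allQ},
\begin{align*}
I(X;W)=I(\xi;W)+I(X;W\mid\xi)&\le\EE\,\kl{Q_\xi M}{\nu}+H(X\mid\xi)\\
&\le J+2\Delta/\sigma^2+m+\log(1+J)+4 .
\end{align*}
Let $U$ run through a minimizing sequence for $L(\beta)$ with $\beta=2/\sigma^2$. Along it, $\limsup J\le L(\beta)\le2V/\sigma^2$. Thus
\[
I(X;W)\le L(\beta)+m+\log(1+2V/\sigma^2)+4 .
\]
For $c>4$, apply Lemma~\ref{lem:rd} at noise level $\sigma/c$ with $b=c/\sigma^2$. Its coefficient equals $b(1-4/c)$, and \eqref{eq:LW} gives the claim. For $c\le4$ there is nothing to prove. \qed

\section{Proof of Theorem~\ref{thm:multi} and Corollary~\ref{coro:power}}
\label{sec:pf-multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
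The map $T(g)=\gamma\sqrt{\mmse(g/\kappa)}$ is continuous, nondecreasing, and bounded by $g_1$. So $g_j$ decreases to a fixed point of $T$. If $T(g)\ge g$, then $g\le g_j$ for all $j$ by induction. The limit is therefore the largest $g\ge0$ with $T(g)\ge g$. For $g>0$, this inequality says $k(g/\kappa)\ge\kappa^2/\gamma^2$, which proves (i).

For the lower bounds, consider positive numbers $u_1,\dots,u_N$ such that
\[
u_1\le\gamma'\sqrt V,\qquad u_{j+1}\le\gamma'\sqrt{\mmse(u_j/\kappa)},\qquad k(u_j/\kappa)\ge K\qquad(j<N).
\]
We claim that $\epsilon_j\ge Ku_j$ for all $j$. This holds for $j=1$ because $\epsilon_1=\gamma\sqrt V$. If it holds for $j$, then Corollary~\ref{coro:const} applies to $M_{j+1}$ with $\delta=\epsilon_j$ and $\sigma=u_j/\kappa$. It gives
\[
\epsilon_{j+1}\ge\frac\gamma3\sqrt{\mmse(u_j/\kappa)}\ge Ku_{j+1}.
\]

For (iii), take $u_j=g_j(\gamma')$. For (ii), we may assume $g_\infty(\gamma')>0$ and take $u_j=g_\infty(\gamma')$ for all $j$. Then $k(u_j/\kappa)=\kappa^2/\gamma'^2\ge9K^2\ge K$, as required.
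\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:power}]
Put $e_j=(1-\alpha^j)/(1-\alpha)$, so that $e_1=1$ and $e_{j+1}=1+\alpha e_j$. By \eqref{eq:power}, there is $A\ge1$, depending only on $\alpha,a_1,a_2,\kappa$, such that
\[
A^{-1}g^\alpha\le\sqrt{\mmse(g/\kappa)}\le Ag^\alpha\qquad\text{for }\kappa\sigma_0\le g\le\kappa .
\]
Let $t\in\{\gamma,\gamma'\}$. If $c_0$ is small enough, then $At\le\kappa$ and $(t/A)^{1/(1-\alpha)}\ge\kappa\sigma_0$. Induction in \eqref{eq:rec} then gives
\[
\kappa\sigma_0\le(t/A)^{e_j}\le g_j(t)\le(At)^{e_j}\le\kappa\qquad\text{for all }j .
\]
Since $g_j(\gamma')\le\gamma'$, we also have $k(g_j(\gamma')/\kappa)\ge a_1(\kappa/\gamma')^{2(1-\alpha)}\ge K$ for small $c_0$. Theorem~\ref{thm:multi}(iii) gives the lower bound, and the Gaussian schedule gives the upper bound. The constants are uniform in $N$ because $e_N\le1/(1-\alpha)$.
\end{proof}

\section{Technical lemmas}
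\label{sec:tech}

The following facts are known.

\begin{lemma}
\label{lem:gauss}
Let $G,G'$ be jointly Gaussian standard vectors with $\EE[G'G^\top]=qI$, where $0\le q<1$.
\begin{enumerate}[label=(\roman*)]
\item For Borel sets $S,S'$, we have $\Pr(G\in S,\,G'\in S')\le\big(\Pr(G\in S)\Pr(G'\in S')\big)^{1/(1+q)}$.
\item $\EE\big|G/|G|-G'/|G'|\big|\le\arccos q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the hypercontractivity theorem of \citet{nelson1973}, the map $f\mapsto\EE[f(G')\mid G]$ is a contraction from $L^{1+q}$ to $L^{1+1/q}$. H\"older's inequality gives (i). The case $q=0$ is independence.

For (ii), consider an independent uniformly random hyperplane through the origin. Given $G,G'$, it separates them with probability equal to their angle divided by $\pi$. Given the hyperplane, this is the probability that two $q$-correlated Gaussians have opposite signs, which is $\arccos(q)/\pi$. So the expected angle is $\arccos q$, and a chord is no longer than its arc.
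\end{proof}

\begin{lemma}
\label{lem:info}
\begin{enumerate}[label=(\roman*)]
\item For random variables $S,W$ and any law $\nu$,
\[
\EE\,\kl{\mathrm{Law}(W\mid S)}{\nu}=I(S;W)+\kl{\mathrm{Law}(W)}{\nu}.
\]
\item For $\beta>0$, $L(\beta)=\inf_\mu\EE\big[-\log\int e^{-\beta|X-u|^2}\mu(du)\big]$, where $\mu$ ranges over probability measures on $\RR^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the chain rule for KL divergence. By the Gibbs variational principle,
\[
-\log\int e^{-\beta|x-u|^2}\mu(du)=\min_\pi\Big\{\kl{\pi}{\mu}+\beta\int|x-u|^2\,\pi(du)\Big\}.
\]
Average over $x\sim P$ and minimize over $\mu$ using (i) to obtain (ii).
\end{proof}

\begin{lemma}[Strong functional representation, Theorem 1 of \citealp{li2018}]
\label{lem:sfrl}
Let $S,T$ take values in Polish spaces, with $J=I(S;T)<\infty$. There are a random variable $\xi$ independent of $S$ and a measurable function $f$ such that $(S,f(S,\xi))$ has the law of $(S,T)$. Moreover, $f(S,\xi)$ is discrete given $\xi$, and
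\[
H\big(f(S,\xi)\mid\xi\big)\le J+\log(1+J)+4 .
\]
\end{lemma}

The original bound has the same form in bits, and it implies this one in nats.

\end{document}
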